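# A sharp threshold for recovering spatial clusters from the model-based minimum spanning tree on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tree-based fusion methods fit a curve at each station, build the minimum spanning tree of the differences between neighbouring fits, and cut this tree into clusters. We determine how the record length $T$ must grow with the number of stations $n$ for the tree to contain approximately correct clusters. We consider a square grid, $K$ fixed clusters with regular boundaries, and a fixed number of orthonormal basis functions. The errors are independent and Gaussian, with a standard deviation that is at most $\sigma$ and varies slowly in space. If the two closest curves are at distance $b$ and belong to adjacent clusters, the threshold is
$$T^*=(\sigma^2/b^2)\,(12\,w_c\log n)^{2/3},$$
where $w_c$ is a percolation constant. Above it, $K-1$ explicit cuts mislabel only $O(\sqrt n\log^2 n)$ stations. Below it, for some noise levels arbitrarily close to constant, every pruning mislabels a positive fraction of the stations unless it has polynomially many pieces. We find the exponent of that number. For exactly constant noise, we prove the corresponding sharp threshold for two long parallel bands. Finally, when $b$ is known, a tree built from averaged and rounded fits succeeds whenever $nTb^2/\sigma^2\to\infty$, and this condition cannot be weakened.

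**KEYWORDS**

chaining, fusion penalty, minimum spanning tree, percolation, spatial cluster detection, temporal trend detection

## 1 | INTRODUCTION

Environmental networks often have many stations and short records. Regionalization compensates for the short records by pooling neighbouring stations that share a temporal pattern. A basic model is
$$y(\mathbf s_i,t_l)=g^{(k)}(t_l)+\epsilon(\mathbf s_i,t_l),\qquad l=1,\dots,T,\tag{1}$$
where station $i$ belongs to the $k$th of $K$ unknown contiguous clusters. One wants to find the clusters and to decide which curves $g^{(k)}$ are nonconstant.

Our starting point is the Scanner method of Wang and Zhang (2024). It fits a spline at every station, weights each edge of a spatial graph by the distance between the two fits, and fuses coefficients along the minimum spanning tree (MST). Its clusters are pieces of that tree, so no choice of penalty can repair an unsuitable tree. Their theory keeps $n$ fixed and lets $T\to\infty$, whereas their precipitation data have $n=660$ and $T=20$. They observe that the tree may hurt when local data are scarce, and they call for further study of trees built from local information. We ask how much local data this tree needs in a large network.

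Li and Sang (2019) fused regression coefficients along an MST built from the locations alone. Such a tree may split a cluster into many fragments. Zhang et al. (2024) therefore proposed the model-based MST and showed that, on a given network, it respects the clusters as the local sample size grows. Trees of the same kind underlie SKATER regionalization (Assunção et al., 2006) and graph-based image segmentation (Felzenszwalb & Huttenlocher, 2004). A union bound over the edges justifies the tree when $Tb^2/\sigma^2$ exceeds a large multiple of $\log n$. It says nothing about shorter records.

Other work gives risk and partition recovery bounds for penalties on a whole graph (Fan & Guan, 2018; Yu et al., 2022), and risk bounds on a tree chosen without the data (Padilla et al., 2018). For point clouds, the tendency of single linkage to join clusters through chains has long been studied, both by percolation and by counting chains (Hartigan, 1981; Little et al., 2020). We know of no threshold for approximate recovery from a spatially constrained tree whose weights come from the data.

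In this paper, we find that threshold for a square grid with independent Gaussian errors, in the worst case over slowly varying noise levels. It has order $(\log n)^{2/3}$, and we identify its constant. Below the threshold, we determine the exponent of the number of pieces needed for approximate recovery. For fixed $T$ this number is $n^{1/2+o(1)}$, so in the worst case the model-based tree gains no power of $n$ over an arbitrary spanning tree. The lower bounds cover every way of cutting the tree, including one chosen with knowledge of the true clusters. We also give a modified tree that avoids the obstruction.

The proof needs a sharp phase transition for a dependent percolation model in which the FKG inequality is unavailable. We prove it by adapting the strategy of Muirhead et al. (2023) and the crossing arguments of Tassion (2016).

Section 2 describes the model and the trees, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supporting Information at the end.

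## 2 | METHODOLOGY

### 2.1 | The model

The stations form the grid $\{1,\dots,L\}^2$, so that $n=L^2$, and nearest neighbours are joined by edges. The errors in (1) are independent $N(0,\sigma^2\sigma_i^2)$ variables. We call $\sigma_i\le 1$ the *noise level* of station $i$.

Let $\mathbf X$ be the $T\times d$ design matrix of an intercept and $d-1$ centred basis functions, normalized so that $\mathbf X^\top\mathbf X=T\mathbf I_d$. Cluster $k$ has mean vector $\mathbf X\boldsymbol\alpha^{(k)}$, where $\boldsymbol\alpha^{(k)}=(\mu^{(k)},\boldsymbol\beta^{(k)})$. It has a trend if $\boldsymbol\beta^{(k)}\ne\mathbf 0$. The local fits are $\hat{\boldsymbol\alpha}_i=\mathbf X^\top\mathbf y_i/T$. For a station in cluster $k$,
$$x_i:=\sqrt T\,\hat{\boldsymbol\alpha}_i/\sigma=m_k+\sigma_iZ_i,\qquad m_k=\sqrt T\,\boldsymbol\alpha^{(k)}/\sigma,\tag{2}$$
with independent $Z_i\sim N(0,\mathbf I_d)$. Put
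$$b=\min_{k\ne k'}\|\boldsymbol\alpha^{(k)}-\boldsymbol\alpha^{(k')}\|>0,\qquad \Delta=\sqrt T\,b/\sigma .$$

### 2.2 | Pruning the model-based tree

The *model-based tree* $\mathcal T$ is the MST for the edge weights $\|x_i-x_j\|$. A *pruning* deletes some edges of $\mathcal T$ and gives each resulting *piece* a label in $\{1,\dots,K\}$. Several pieces may share a label. Its *error* is the number of mislabelled stations. The groups fused by Scanner are the pieces of a pruning, whatever the tuning parameters.

For the positive results, we use single linkage with a minimum size, a familiar device (see, e.g., Gagolewski, 2026). Fix $\rho>0$ smaller than the limiting fraction of stations in every cluster.

**Algorithm 1.** Repeat the following step $K-1$ times. Among the edges whose deletion splits a current piece into two parts of at least $\rho n$ stations each, delete the heaviest.

The error of Algorithm 1 is evaluated after matching its pieces to the clusters.

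### 2.3 | A pooled and rounded tree

Divide the grid into $r\times r$ blocks, allowing smaller blocks at its border, and average the local fits in each block. Divide $\mathbb R^d$ into cubes of side $b/(2\sqrt d)$, with a uniformly random shift. Give an edge weight $0$ if the block averages at its ends lie in the same cube, and weight $1$ otherwise. Any MST for these weights is a *pooled and rounded tree*.

## 3 | THEORETICAL PROPERTIES

Limits are taken as $L\to\infty$, and "whp" means with probability tending to one. The record length and the coefficients may depend on $L$.

We first define the constant in the threshold. Give each edge $ij$ of $\mathbb Z^2$ the weight $\|Z_i-Z_j\|$, and call it *open at level* $w$ if its weight is at most $w$.

**Lemma 1.** *There is a constant $w_c=w_c(d)\in(0,\infty)$ with the following properties. For $w<w_c$, the diameter of the open component of a given vertex has an exponential tail. For $w>w_c$, the same holds for the components of the planar complement of the vertices and open edges.*

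We use the following conditions.

(C1) The numbers $K\ge2$ and $d$ are fixed, and $\Delta^3/(24w_c\log L)\to\kappa\in[0,\infty]$.

(C2) There are fixed, disjoint, connected open sets $\Omega_1,\dots,\Omega_K\subset[0,1]^2$, with Lipschitz and piecewise $C^1$ boundaries, whose closures cover $[0,1]^2$. Each station $i$ belongs to a cluster $k$ with $i/L\in\overline\Omega_k$.

(C3) The noise levels lie in $[\sigma_0,1]$ for a fixed $\sigma_0>0$, and $|\sigma_i-\sigma_j|\to0$ uniformly over edges $ij$.

(C4) The minimum defining $b$ is attained by clusters 1 and 2, and $\Omega_1$ and $\Omega_2$ share a boundary arc.

Condition (C2) is a geometric form of contiguity. Condition (C3) includes equal variances, as well as $\sigma_i=s(i/L)$ for any continuous $s:[0,1]^2\to(0,1]$. Condition (C4) is needed only for lower bounds. Since $n=L^2$, we have $\kappa=\lim (T/T^*)^{3/2}$, where $T^*=(\sigma^2/b^2)(12w_c\log n)^{2/3}$.

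**Theorem 1.** *Suppose that (C1) and (C2) hold.*

*(a) If $\kappa>1$ and (C3) holds, then whp Algorithm 1 applied to $\mathcal T$ has error $O(L\log^2L)$.*

*(b) If $\kappa\le1$ and (C3) holds, then for each $\varepsilon>0$, whp some pruning of $\mathcal T$ with at most $L^{1-\kappa+\varepsilon}$ pieces has error $O(L\log^2L)$.*

*(c) If $\kappa<1$ and (C4) holds, there is $c>0$, depending only on the sets $\Omega_k$, with the following property. For all $\varepsilon,\delta\in(0,1)$ and every sequence $1\le N\le L^{1-\kappa-\varepsilon}$, there are noise levels in $[1-\delta,1]$ satisfying (C3) under which, whp, every pruning of $\mathcal T$ with at most $N$ pieces has error at least $cn$. If the clusters are the upper and lower halves of the square, any $c<1/2$ may be used.*

The exponent $2/3$ has a simple source. Each cluster becomes connected over long distances near level $w_c$. An open path from one cluster to another must carry the fitted value across a gap of size $\Delta$ in steps of size at most about $w_c$. The Gaussian cost of this chain is
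$$2\sum_{j\le\Delta/(2w_c)}\frac{(jw_c)^2}{2}\sim\frac{\Delta^3}{24w_c},$$
and there are of order $L$ places along the boundary where it can occur.

For short records, the failure is not confined to specially tuned noise levels.

**Corollary 1.** *Suppose that (C1), (C2) and (C4) hold with $\kappa=0$, as when $T$, $b$ and $\sigma$ are fixed. For each fixed $N$, there is an open dense set, in the uniform norm, of continuous functions $s:[0,1]^2\to(0,1]$ with the following property. If $\sigma_i=s(i/L)$, then for some $c>0$, whp every pruning of $\mathcal T$ with at most $N$ pieces has error at least $cn$.*

If exactly one of clusters 1 and 2 has a trend, these lower bounds also apply to any map of trend decisions that is constant on the pieces. Above the threshold, pooling over the estimated clusters detects very small trends.

**Corollary 2.** *In Theorem 1(a), suppose also that $\sigma$ and the $\|\boldsymbol\alpha^{(k)}\|$ are bounded. Declare a trend in a piece if the average of its fitted $\boldsymbol\beta$ coefficients has norm above $n^{-1/2}\log^3n$. Whp, the decision is correct for every cluster with $\boldsymbol\beta^{(k)}=\mathbf 0$ or $\|\boldsymbol\beta^{(k)}\|\ge2n^{-1/2}\log^3n$.*

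For elongated clusters, no variation in the noise level is needed.

**Theorem 2.** *Let the stations be $\{1,\dots,L\}\times\{-h+1,\dots,h\}$, so that $n=2hL$. Let the two clusters be the upper and lower halves, and let $\sigma_i\equiv1$. Suppose that (C1) holds, $h\ge\log^3L$, and $\log h/\log L\to\zeta<1/3$.*

*(a) The conclusions of Theorem 1(a) and (b) hold in their respective ranges of $\kappa$.*

*(b) If $\varepsilon>0$ and $1\le N\le L^{1-\kappa-3\zeta-\varepsilon}$, then whp every pruning of $\mathcal T$ with at most $N$ pieces has error at least $(1/2-o(1))n$.*

When $\zeta=0$, the best single cut thus passes from the accuracy of guessing to almost perfect accuracy at $\kappa=1$.

The last result shows that the obstruction comes from the edge weights, because the data contain enough information far below the threshold.

**Theorem 3.** *Let $K$ and $d$ be fixed, and suppose that (C2) holds and $n\Delta^2\to\infty$. Choose $r$ with $r=o(L)$ and $r\Delta\to\infty$. Then Algorithm 1 applied to a pooled and rounded tree has error $o_p(n)$. Conversely, if $n\Delta^2$ is bounded and $\sigma_i\equiv1$, no procedure has error $o_p(n)$ for both the horizontal and the vertical bisection of the square.*

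## 4 | CONCLUSION

In the setting studied here, the model-based MST supports approximate recovery under all slowly varying noise levels when $T/T^*$ tends to a limit above one, and it fails to do so when the limit is below one. Adding stations therefore makes the requirement on $T$ stricter. After pooling and rounding, adding stations makes it weaker.

We have not proved a lower bound for clusters of fixed shape with exactly equal variances. Our argument would need information about percolation at $w_c$ itself, and the constant may be different in that case. Irregular locations, dependent errors and growing $d$ are also not covered. The results are asymptotic and make no numerical claim about a network of 660 stations.

## SUPPORTING INFORMATION

Constants $c,C>0$ may change from line to line and never depend on $L$.

### S1 | The percolation transition

At a given level, the *open set* is the union of all vertices and all open edges. The *vacant set* is its complement in the plane. We call open and vacant the two *colours*, and we say that a closed edge has the vacant colour.

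Write $\mathrm{Ann}(r,r')=\{z:r\le\|z\|_\infty\le r'\}$. A *circuit* in an annulus is a closed curve winding around its centre. By planar duality, a rectangle has either an open horizontal crossing or a vacant vertical crossing, but not both. Similarly, an annulus contains a circuit of one colour exactly when the other colour does not cross it.

Extend the $Z_i$ independently to $\mathbb Z^2$, and extend $\sigma_i$ by using the nearest station. The *noise weight* of an edge is $\|\sigma_iZ_i-\sigma_jZ_j\|$. Inside a cluster it equals the data weight $\|x_i-x_j\|$. The following statement contains Lemma 1.

**Lemma S1.** *There is $w_c(d)\in(0,\infty)$ such that the following holds for noise weights under (C3). Fix $s,w>0$ and let $U\subset\mathbb R^2$.*

*(i) Suppose that $w>sw_c$ and that $\sigma_i\le s+o(1)$ within distance one of $U$. For large $L$, the probability that $U$ contains a vacant curve of diameter at least $t$ meeting a given unit square is at most $Ce^{-ct}$.*

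*(ii) If $w<sw_c$ and $\sigma_i\ge s-o(1)$ within distance one of $U$, the same bound holds for open curves.*

Until the last step of its proof, we take $\sigma_i\equiv1$. We need two auxiliary lemmas. The first is a Gaussian form of the junta theorem (Friedgut, 1998; Bouyrie, 2017).

**Lemma S2.** *Let $F$ be a Lipschitz function of finitely many $Z_i$, with $\|\nabla_iF\|\le1$ and $\sum_i\|\nabla_iF\|\le2$ almost everywhere. For $\tau\in(0,1)$, put $S=\{i:E\|\nabla_iF\|>\tau\}$. Then $|S|\le2/\tau$ and*
$$\|F-E(F\mid Z_S)\|_2\le\chi(\tau),$$
*where $\chi$ is a universal function with $\chi(\tau)\to0$ as $\tau\to0$.*

*Proof.* The bound on $|S|$ is immediate. Let $P_t$ be the Ornstein–Uhlenbeck semigroup. The Hermite expansion gives $\|F-P_tF\|_2^2\le tE\|\nabla F\|^2\le2t$.

Hypercontractivity (Nelson, 1973) states that $\|P_tf\|_2\le\|f\|_q$ for $q=1+e^{-2t}$. Together with the Gaussian Poincaré inequality in the variables outside $S$, it gives
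$$\|P_tF-E(P_tF\mid Z_S)\|_2^2\le\sum_{i\notin S}E\|\nabla_iP_tF\|^2\le\sum_{i\notin S}\big(E\|\nabla_iF\|\big)^{2/q}\le2\tau^{\tanh t}.$$
We may therefore take $\chi(\tau)=\inf_{t>0}\{(2t)^{1/2}+(2\tau^{\tanh t})^{1/2}\}$. ∎

An event *favours* a colour if it depends on finitely many edges and is preserved when more edges take that colour. *Shifting the level by $\eta$* means adding $\eta$ for the open colour and subtracting $\eta$ for the vacant colour.

**Lemma S3.** *Fix a colour and numbers $u>\eta>0$.*

*(i) Suppose that $k$ events favour this colour and that each has probability at least $p>0$ at level $u$. After shifting the level by $\eta$, their intersection has probability at least $c(k,p,u,\eta,d)>0$.*

*(ii) Suppose that, along a sequence $\lambda\to\infty$, the probability of a circuit of this colour in $\mathrm{Ann}(4\lambda,6\lambda)$ at level $u$ is bounded away from zero. After shifting the level by $\eta$, the probability of such a circuit in $\mathrm{Ann}(3.5\lambda,7\lambda)$ tends to one along that sequence.*

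*Proof.* A nontrivial event favouring the open colour holds at level $w$ exactly when $F\le w$, where its *threshold* $F$ is a minimum of maxima of edge weights. For the vacant colour, the condition is $F>w$, with $F$ of the same form. Almost everywhere, $F$ coincides locally with a single edge weight. Lemma S2 therefore applies to thresholds and to averages of thresholds.

(i) Sure events can be discarded. For each remaining event, take $S$ from Lemma S2, and let $F'$ be the threshold after resampling the variables outside $S$. Then
$$P(|F-F'|>\eta/2)\le8\chi(\tau)^2/\eta^2.$$
Define a *relaxed* event by shifting the level by $\eta/2$ and giving the favoured colour to every edge touching $S$. It depends only on variables outside $S$, so its occurrence after resampling is independent of $F$. It occurs after resampling whenever the original event holds and $|F-F'|\le\eta/2$. Its failure probability is thus at most $8\chi(\tau)^2/(p\eta^2)$.

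Choose $\tau$ so that this is at most $1/(4k)$, and now let $S$ denote the union of the $k$ sets. Then $|S|\le 2k/\tau$, and all the relaxed events hold with probability at least $3/4$.

To remove the relaxation, use graph distance to define
$$\psi_i=\big(A-(\operatorname{dist}(i,S)-1)_+/B\big)_+,\qquad \tilde Z_i=e^{\mp\psi_i}Z_i,$$
with the minus sign for the open colour. Both ends of an edge touching $S$ have $\psi=A$. Choose $A$ so large that, with probability at least $7/8$, all these edges have the favoured colour for $\tilde Z$ at level $u$. For any edge,
$$\tilde Z_i-\tilde Z_j=e^{\mp\psi_i}(Z_i-Z_j+e_{ij}),\qquad\|e_{ij}\|\le(e^{1/B}-1)\|Z_j\|.$$
Only $O(|S|(AB+2)^2)$ of the $e_{ij}$ are nonzero. For large $B$, they all have norm at most $\eta/2$ with probability at least $7/8$.

Consequently, with probability at least $1/2$, the field $\tilde Z$ satisfies all $k$ events at the level shifted by $\eta$. The Kullback–Leibler divergence $\mathrm{KL}$ of the law of $\tilde Z$ from that of $Z$ is bounded in terms of $|S|,A,B$ and $d$. By the data processing inequality, the same intersection has probability at least $\exp\{-2(\mathrm{KL}+\log2)\}$ for $Z$.

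(ii) Let $F$ be the average of the thresholds for a circuit in $v+\mathrm{Ann}(3.75\lambda,6.25\lambda)$, over $v\in\mathbb Z^2$ with $\|v\|_\infty\le\lambda/4$. This averaging device is due to Benjamini et al. (2003). Translation invariance gives $\max_iE\|\nabla_iF\|=O(\lambda^{-2})$, so $\operatorname{Var}F\to0$ by Lemma S2.

For the open colour, the hypothesis bounds $P(F\le u)$ away from zero. Hence $F<u+\eta$ with probability tending to one. In that case one of the translated annuli contains an open circuit at level $u+\eta$, and all of them lie in $\mathrm{Ann}(3.5\lambda,7\lambda)$. For the vacant colour, reverse the inequalities and replace $u+\eta$ by $u-\eta$. ∎

*Proof of Lemma S1.*

**Step 1: a finite-size criterion.** Let $r\ge1$ be an integer. A curve of diameter $t\ge10r$ crosses $v+\mathrm{Ann}(r,2r)$ for every $v$ on a self-avoiding path of at least $ct/r$ points of $r\mathbb Z^2$, with diagonal steps allowed. Crossing events whose centres are at $\ell_\infty$ distance at least $5r$ are independent. Counting paths gives an absolute constant $p_0\in(0,1)$ with the following property: if all these crossing probabilities for one colour are below $p_0$, then curves of that colour satisfy the exponential bound.

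Let $w_-$ be the supremum of the levels at which an open crossing of $\mathrm{Ann}(r,2r)$ has probability below $p_0$ for some $r$. Let $w_+$ be the corresponding infimum for vacant crossings. Taking $r=1$ shows that $w_->0$ and $w_+<\infty$. Duality prevents exponential bounds for both colours at the same level, so $w_-\le w_+$.

Suppose that $w_-<w_+$. Let $u$ be their midpoint and let $\eta=(w_+-w_-)/6$. At all levels in $[u-2\eta,u+2\eta]$,
$$\text{each colour crosses }\mathrm{Ann}(r,2r)\text{ with probability at least }p_0,\text{ for every }r.\tag{3}$$

**Step 2: a regular scale.** Work at level $u$ and fix a colour. Put $I_\ell=\{0\}\times[-\ell,\ell]$. Let $H(\ell,r)$ be the event that a curve of this colour in the half-plane $\{z_1\ge0\}$ starts in $I_\ell$ and has diameter at least $r$. Translation invariance gives $P(H(k\ell,r))\le kP(H(\ell,r))$. By (3) and symmetry, $P(H(2r,r))\ge p:=p_0/4$.

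Let $\ell(r)$ be the largest integer $\ell\ge1$ with $P(H(\ell,r))<p$, or $1$ if there is none. This function is nondecreasing, is at most $2r$, and satisfies $P(H(2\ell(r),r))\ge p$.

The product of the functions $\ell$ for the two colours is at most $4r^2$. Hence there are arbitrarily large $r$ at which both satisfy $\ell(10^4r)\le10^9\ell(r)$. At such an $r$, for both colours,
$$P\big(H(\ell(r),10^4r)\big)\ge p/(2\cdot10^9).\tag{4}$$

**Step 3: linking two squares.** Put $Q_a=[0,2a]\times[-a,a]$. By duality and symmetry, for each $a$ some colour has crossing probability at least $1/2$ in each direction of $Q_a$. Two values $a<a'$ among $10r$, $100r$ and $1000r$ share such a colour. Fix this colour, and put $I=I_{\ell(r)}$.

When a square is crossed in both directions, all its crossings lie in one component of the colour within the square. Call this its *crossing component*.

Call $Q_a$ or $Q_{a'}$ *direct* if, with probability at least $1/4$, it has a horizontal crossing starting in $I$. Otherwise, by reflection, a horizontal crossing starts above $I$ with probability at least $1/8$, and the same holds below $I$. Consider the following events:

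- both squares are crossed in both directions;
- each direct square has a horizontal crossing from $I$;
- each other square has horizontal crossings from above $I$ and from below $I$;
- $H(\ell(r),10^4r)$ occurs;
- if $\ell(r)=1$, all edges within distance 3 of $I$ have the chosen colour.

Counting each crossing separately, these are boundedly many events favouring the colour. By (4), their probabilities are bounded below independently of $r$. We claim that, when they all hold, the crossing component of $Q_a$ lies in that of $Q_{a'}$.

In a square that is not direct, the crossing component separates $I$ from the other three sides. So, whether or not $Q_{a'}$ is direct, its crossing component contains a curve from $I$ to one of those sides. This curve is either the direct crossing or an initial part of the curve supplied by $H(\ell(r),10^4r)$.

If $Q_a$ is not direct, this curve meets its crossing component. If $Q_a$ is direct, then $P(H(\ell(r),r))\ge1/4\ge p$, which forces $\ell(r)=1$. The last event in the list then joins the two components near $I$. This proves the claim.

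**Step 4: a circuit.** Put $\lambda=2a'-2a$, and centre a square of side $2a'$ at each point $\lambda v$ with $v\in\mathbb Z^2$ and $\|v\|_\infty=5$. Consecutive squares in this ring overlap in a rectangle of width $2a$. Up to a lattice symmetry, the central square of that rectangle sits in each of them as $Q_a$ sits in $Q_{a'}$.

Apply Lemma S3(i) to all the corresponding copies of the events in Step 3. After a shift by $\eta$, with probability bounded below, consecutive crossing components meet all around the ring. They then contain a circuit in $\mathrm{Ann}(4\lambda,6\lambda)$.

After a further shift by $\eta$, Lemma S3(ii) gives a circuit in $\mathrm{Ann}(3.5\lambda,7\lambda)$ with probability tending to one. This contradicts (3) for the other colour. Thus $w_-=w_+$, and we call this number $w_c$.

**Step 5: varying noise levels.** For (i), fix $w'\in(w_c,w/s)$ and a scale $r$ at which the vacant criterion holds at level $w'$. Consider an annulus of this fixed size that meets $U$, and let $v$ be its centre. By (C3), the law of the variables $\sigma_iZ_i/\sigma_v$ on this annulus is within $o(1)$ in total variation of that of the $Z_i$, uniformly in $v$. Also $w/\sigma_v\ge w'$ for large $L$. The criterion of Step 1 therefore applies. For (ii), use the open criterion at a level $w'\in(w/s,w_c)$. ∎

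### S2 | Upper bounds

From now on, openness refers to the data weights unless noise weights are specified. Put $D=\lceil\log^2L\rceil$. By Kruskal's algorithm, the vertices of each open component span a subtree of $\mathcal T$ whose edges are open.

**Lemma S4.** *Let $\Gamma$ be a connected set of stations whose $5D$-neighbourhood lies in the grid and contains no vacant curve of diameter at least $D$. Then a single open component, the core of $\Gamma$, contains a circuit around each $v\in\Gamma$ within distance $3D$ of $v$. Deleting any edge of the tree path from $v$ to the core leaves, on the side of $v$, only stations inside that circuit.*

*Proof.* Duality gives an open circuit in $v+\mathrm{Ann}(D,2D)$. If $v+(1,0)$ also belongs to $\Gamma$, duality gives an open horizontal crossing of $v+[0,3D]\times[-D/2,D/2]$. This crossing starts inside both circuits and ends outside both, so it joins them. Vertical neighbours are treated in the same way.

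After the stated deletion, the side of $v$ is connected and disjoint from the core. It therefore cannot cross the circuit. ∎

We call the edges of these tree paths *attachment edges*.

Call a station *typical* if $\|Z_i\|\le\sqrt\Delta$. A *bridge* is a self-avoiding open path whose ends are typical stations of different clusters and whose interior stations are all atypical.

**Lemma S5.** *Suppose that $\Delta\to\infty$ and that $O(L)$ edges join different clusters. At a fixed level $w$, the expected number of bridges is at most*
$$CL\exp\{-(1-o(1))\Delta^3/(24w)\}.$$

*Proof.* The values along a bridge move from within $\sqrt\Delta$ of some $m_k$ to within $\sqrt\Delta$ of some other $m_{k'}$, in steps of size at most $w$. They therefore visit every shell
$$\{x:jw\le\|x-m_k\|<(j+1)w\}\quad\text{with}\quad \sqrt\Delta<jw,\quad (j+1)w\le\Delta/2,$$
and every corresponding shell around $m_{k'}$. These shells are disjoint.

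A value in the $j$th shell is at distance at least $jw$ from all cluster means. Since $\sigma_i\le1$, its station has $\|Z_i\|\ge jw$ and is interior to the bridge. Hence
$$\sum_{i\text{ interior}}\|Z_i\|^2\ge2\sum_j(jw)^2=(1-o(1))\frac{\Delta^3}{12w}.$$
Fix $\delta\in(0,1)$ and put $q=E[e^{(1-\delta)\|Z\|^2/2};\,\|Z\|>\sqrt\Delta]$, which tends to zero. By Markov's inequality, a given path with $\ell$ interior stations is a bridge with probability at most
$$q^\ell\exp\{-(1-\delta-o(1))\Delta^3/(24w)\}.$$
Every bridge contains an edge between clusters, so there are at most $CL(\ell+1)4^\ell$ candidates. Sum over $\ell$ and let $\delta$ decrease to zero. ∎

*Proof of Theorem 1(a), (b) and Theorem 2(a).* If $\kappa=0$, delete the $O(L)$ tree edges that join different clusters. Assume now that $\kappa>0$, so that $\Delta\to\infty$. Fix $w>w_c$.

Call a station *deep* if it is farther than $10D$ from the boundary of its cluster's region. All but $O(LD)$ stations are deep. In a connected Lipschitz domain, the points farther than $t$ from the boundary form a connected set for all small $t$. The deep stations of a cluster are therefore joined by lattice paths that stay farther than $9D$ from the boundary. This is also true of the bands in Theorem 2.

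By Lemma S1(i) with $s=1$ and Lemma S4, whp each cluster has a core that surrounds all its deep stations. A union bound also shows that whp every self-avoiding path of $D$ stations contains a typical one.

Consider a self-avoiding open path between circuits around deep stations of different clusters. Its first $D$ stations lie in one cluster and its last $D$ lie in another. It thus contains typical stations of different clusters, and hence contains a bridge.

*The case $\kappa>1$.* Take $w<\kappa w_c$. By Lemma S5, whp there are no bridges, so the $K$ cores are distinct. We show by induction that Algorithm 1 deletes neither an open edge nor an attachment edge. Every core then remains in one piece together with its deep stations.

While there are fewer than $K$ pieces, some piece contains two cores. The tree path between them contains an edge heavier than $w$. This is not an attachment edge, because each of its sides contains a core, and cores have diameter of order $L$. Each side therefore contains all the deep stations of some cluster, so the edge is eligible for deletion.

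The edge that the algorithm actually deletes is consequently heavier than $w$. It is not an attachment edge either, since those cut off only $O(D^2)$ stations. This completes the induction.

Each final piece has at least $\rho n$ stations, so it contains a deep station and hence a core. There are $K$ pieces and $K$ cores. All deep stations are therefore correctly classified.

*The case $0<\kappa\le1$.* Take $w$ so close to $w_c$ that, by Lemma S5, whp there are at most $L^{1-\kappa+\varepsilon/2}$ bridges. Delete at most $K-1$ closed tree edges to separate the distinct cores. Also delete one edge from each bridge contained in $\mathcal T$.

The tree path between deep stations of different clusters meets both of their circuits. If the two cores are distinct, this path has been cut. If they coincide, its part between the circuits is open and contains a bridge, so it has again been cut. Thus no piece contains deep stations of two clusters. Label each piece by the cluster of its deep stations, if it has any. ∎

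*Proof of Corollary 2.* The average of the local fits over a true cluster has error $O_p(n^{-1/2})$. The corresponding piece differs from that cluster in $O(L\log^2L)$ stations, and $\max_i\|\hat{\boldsymbol\alpha}_i\|=O_p(\sqrt{\log n})$. The average over the piece therefore has error $O_p(n^{-1/2}\log^{5/2}n)=o_p(n^{-1/2}\log^3n)$. ∎

### S3 | Lower bounds

Throughout this section $\kappa<\infty$, so that $\Delta=O(\log^{1/3}L)$. Put $R=\lceil\sqrt{\log L}\rceil$. We first show that a chain can be formed at the cost found in Lemma S5.

**Lemma S6.** *Fix $s,w>0$, and suppose that $\|m_1-m_2\|=\Delta$. Let $v_{-p},\dots,v_q$ be a self-avoiding path in clusters 1 and 2, with $R\le p,q=O(\log^{3/5}L)$ and with noise levels in $[s,1]$. Suppose that $v_j$ is in cluster 1 for $j\le-2$ and in cluster 2 for $j\ge2$. Given any values with $\|Z\|\le\log^{1/4}L$ at its two ends, the path is open at level $w$ with probability at least*
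$$\exp\{-\Delta^3/(24ws^2)-o(\log L)\}.$$

*Proof.* Put $\xi=1/\log L$ and $w'=w-2\xi$. We assign a target $z_j$ to each $v_j$, starting from $z_0=(m_1+m_2)/2$.

As $j$ increases, move the target towards $m_2$ in steps of length $w'$, with a shorter last step if necessary, and then keep it at $m_2$. In the final $O(\log^{1/4}L)$ steps, move it in the same way to the given value $x_{v_q}$. Do likewise towards $m_1$ and $x_{v_{-p}}$ for negative $j$. There is room for both movements because $\Delta+\log^{1/4}L=o(R)$.

Let $t_j$ be the distance from $z_j$ to the mean of $x_{v_j}$. Then
$$\sum_jt_j^2\le2\sum_{j\ge0}(\Delta/2-jw')_+^2+O(\Delta^2+\log^{3/4}L)=\frac{\Delta^3}{12w}+o(\log L).$$
The path is open if every interior value lies within $\xi$ of its target. These events are independent, with probabilities at least $c\,\xi^d\exp\{-(t_j+\xi)^2/(2s^2)\}$. Multiply them and use $(p+q)\log(1/\xi)=o(\log L)$. ∎

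Under (C4), after a lattice symmetry, there is an axis-parallel rectangle $\Pi\subset[0,1]^2$ divided by the graph of a $\Lambda$-Lipschitz function, with $\Omega_1$ above and $\Omega_2$ below. The graph stays away from the top and bottom of $\Pi$. We call its image in $L\Pi$ the *interface*.

Divide $L\Pi$ into $M$ open vertical strips of equal width $W$, and fix $\gamma\in(0,1/10)$. The *frame* of a strip consists of its points within distance $\gamma W$ of its boundary. The *valley* consists of its points at distance at least $2\gamma W$ from its boundary. We take $M\ge M_0(\Pi)$, so that the interface is at distance of order $L$ from the top and bottom of every valley.

A valley station is *inner* if it is farther than $10D$ from the boundary of the valley and its vertical distance from the interface exceeds $10(1+\Lambda)D$. In each strip, the inner stations of each cluster form a connected set of size at least $cn/M$.

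**Lemma S7.** *Suppose that (C3) holds. Suppose also that, for constants $0<s_0\le s_1<s_2$ and $\varepsilon'>0$,*
$$s_0\le\sigma_i\le s_1\text{ in the valleys},\qquad\sigma_i\ge s_2\text{ in the frames},\qquad W\ge L^{\kappa/s_0^3+\varepsilon'}.$$
*Then whp, in every strip, any two inner stations are joined by a path of $\mathcal T$ that stays in the strip.*

*Proof.* Fix $w\in(s_1w_c,s_2w_c)$. By Lemma S1, whp the noise weights give no vacant curve of diameter at least $D$ in a valley, and no such open curve in a frame. Lemma S4 gives each valley an upper and a lower core. We show that these cores coincide and that they stay in the strip. A *site* will mean a station within vertical distance one of the interface.

**Step 1: the cores coincide.** Let $o$ be a site in the middle third of a valley, and put $a=\lceil4(1+\Lambda)\rceil$. Consider the corridor $o+[-R,R]\times[aR,10aD]$, which lies in cluster 1, and its mirror image below $o$, which lies in cluster 2.

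By duality and Lemma S1(i), both corridors have open vertical crossings with probability at least $1-CDe^{-cR}$. With probability $1-o(1)$, all their stations also satisfy $\|Z_i\|\le\log^{1/4}L$. Condition on corridor values with these properties, and choose one crossing in each corridor.

Join the near ends of these crossings as follows. From each end, take one step towards the interface and move horizontally to the vertical line through $o$. Then follow that line. The interior of this path avoids the corridors, so Lemma S6 applies with $s=s_0$. Since $w>s_0w_c$, an open path joins the far ends of the corridors with probability at least $L^{-\kappa/s_0^3-o(1)}$.

Those far ends are inner stations, and the path crosses the circuits around them. It therefore joins the two cores.

The event just constructed depends only on stations within distance $O(D)$ of $o$. Each valley has at least $cW/D^2$ sites for which these events are independent. They all fail with probability at most $\exp(-L^{\varepsilon'/2})$. A union bound covers all valleys.

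**Step 2: the frames contain seals.** Let $o$ be a site in the middle third of the left or right band of a frame. Consider the edges between clusters, within the band, that have an end within horizontal distance $R$ of $o$. Let $F_o$ be the set of their ends, so that $|F_o|=O(R)$. Call $o$ a *seal* if:

1. every edge touching $F_o$ is closed;
2. in $o+[-D^2,D^2]^2$, no path that avoids $F_o$ and is open for the noise weights has diameter at least $R$.

The second event does not involve the variables on $F_o$. By Lemma S1(ii), its probability is $1-o(1)$.

Given all other variables, reveal those on $F_o$ one at a time. Each new value avoids the balls of radius $w$ around its already revealed neighbours with conditional probability at least $c$. Indeed, there are at most four such balls, and the Gaussian measure of a set of bounded volume is bounded away from one.

Thus $o$ is a seal with probability at least $e^{-CR}=L^{-o(1)}$. Each side band has at least $cW/D^2$ independent trials, so whp every side band contains a seal.

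**Step 3: no open path crosses a frame.** An open path from a valley to the outside of its strip must cross one of the four bands of the frame in the short direction. The top and bottom bands each lie in one cluster. Open paths there have diameter below $D$, so these bands cannot be crossed.

Suppose that an open path crosses a side band with seal $o$. It avoids $F_o$, whose stations are isolated. Cut the path at its edges between clusters. The resulting segments are open for the noise weights and have diameter below $D$.

Both ends of every removed edge are at horizontal distance more than $R$ from $o$. Some segment must therefore pass from more than $R$ to the left of $o$ to more than $R$ to its right. Since the band is much wider than $D$, the ends of this segment are not ends of the whole path. They are thus adjacent to the interface, and the segment lies within distance $O(D)$ of $o$. This contradicts the second property of a seal.

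The common core is therefore a subtree of $\mathcal T$ inside the strip. By Lemma S4, the tree paths from the inner stations to this core also stay in the strip. ∎

*Proof of Theorem 1(c).* Decrease $\delta$ if necessary so that $\kappa/(1-\delta)^3<\kappa+\varepsilon/2$. Take $M=\max\{M_0,\lceil N/\gamma\rceil\}$, so that $W\ge cL^{\kappa+\varepsilon}$.

Set $\sigma_i=1$ in the frames and outside the strips, and set $\sigma_i=1-\delta$ in the valleys. In between, interpolate linearly in the distance from the boundary of the strip. Condition (C3) holds because $W\to\infty$. Lemma S7 applies with $s_0=s_1=1-\delta$, $s_2=1$ and $\varepsilon'=\varepsilon/3$.

A pruning with at most $N$ pieces deletes an edge inside at most $N\le\gamma M$ strips. In every other strip, all inner stations receive the same label, so the inner stations of at least one cluster are mislabelled. The total error is at least $cn$.

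For the two halves of the square, take $\Pi=[0,1]^2$. Each cluster then has at least $(1/2-O(\gamma)-o(1))n/M$ inner stations in each strip. Choosing $\gamma$ small gives any $c<1/2$. ∎

*Proof of Corollary 1.* Consider the functions $s$ for which there are a rectangle $\Pi$ as above and a fixed $M\ge\max\{M_0,2N\}$ such that the supremum of $s$ over the rescaled valleys is below its infimum over the rescaled frames. This set of functions is open.

It is also dense. Any $s$ can be changed slightly so that it is constant on a sufficiently small $\Pi$, and it can then be lowered slightly in the valleys.

For $s$ in this set, Lemma S7 applies because $\kappa=0$ and $W$ has order $L$. At least half of the strips contain no deleted edge, and the preceding count gives the result. ∎

*Proof of Theorem 2(b).* Choose the level $w_h$ at which a square of $h\times h$ stations within one cluster has an open horizontal crossing with probability $1/2$. Such a level exists by continuity, and $w_h\to w_c$ by Lemma 1. At this level, open and vacant vertical crossings of the square each have probability $1/2$.

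Divide the grid into blocks of $h$ consecutive columns, ignoring any remainder. Each block consists of an upper and a lower square, and different blocks are independent. A *barrier* is a vacant curve from the top to the bottom of a block. A *rung* is an open path from its top to its bottom.

**Barriers.** Some bottom edge of the upper square is the starting place of a vacant vertical crossing with probability at least $1/(2h)$. The mirror event in the lower square is independent. When both occur, the two curves join through the face between the squares. A barrier thus has probability at least $1/(4h^2)$.

**Rungs.** Some station $v$ in row $R+1$ is joined to the top row, by an open path within rows $R+1,\dots,h$ of the block, with probability at least $1/(2h)$.

Put $k=\lceil\log^{3/5}L\rceil$. The probability that some self-avoiding path of $k$ stations from $v$ has $\|Z_i\|>\log^{1/4}L$ throughout is at most
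$$\big(Ce^{-\sqrt{\log L}/4}\big)^k\le 1/(4h).$$
There are at most $5^k$ possible initial segments with at most $k$ stations. Hence there is a fixed self-avoiding path $v=u_0,\dots,u_j$ in those rows, with $j<k$, for which the following event has probability at least $5^{-k}/(4h)$: we have $\|Z_{u_j}\|\le\log^{1/4}L$, and an open path in those rows joins $u_j$ to the top while avoiding $u_0,\dots,u_{j-1}$.

Require this event and its mirror image. Join $u_j$ to its mirror image by following $u_j,\dots,u_0$, then the column through $v$, and then the mirrored segment. The variables in the interior of this path are independent of the two events. Apply Lemma S6 with $s=1$ and a fixed level $w<w_c$ arbitrarily close to $w_c$. It shows that a rung has probability at least $h^{-2}L^{-\kappa-o(1)}$.

**Counting errors.** Divide the columns into $M=\lceil L^{1-\kappa-3\zeta-\varepsilon/2}\rceil$ windows of nearly equal width. Each third of a window contains $L^{\kappa+2\zeta+\varepsilon/2+o(1)}$ blocks. Whp, every window therefore has a rung in its middle third and a barrier in each outer third. The open component $O_j$ of the $j$th rung is then a subtree confined to window $j$.

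Take a station between rungs $j$ and $j+1$. Its tree path to $O_j\cup O_{j+1}$ cannot cross either rung. Neither can the tree path from $O_j$ to $O_{j+1}$. All stations between these two rungs are thus joined by tree paths inside windows $j$ and $j+1$.

For all but at most $2N$ values of $j$, these stations lie in a single piece. At least half of every full column between the two rungs is then mislabelled. The number of columns not covered by this argument is $O(Mh+NL/M)=o(L)$. The error is therefore at least $(1/2-o(1))n$. ∎

### S4 | The pooled and rounded tree

*Proof of Theorem 3.* We use percolation of thresholded observations, in the spirit of Langovoy and Wittich (2011).

In the units of (2), the cubes have diameter $\Delta/2$, so different cluster means lie in different cubes. Put $\tau=(\Delta/r)^{1/2}$. Since $\tau/\Delta\to0$, whp every $m_k$ is farther than $\tau$ from the boundary of its cube.

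Call a full block inside cluster $k$ *good* if its average is within $\tau$ of $m_k$. Since $r\tau\to\infty$, such blocks are bad independently, with probabilities at most some $q\to0$.

In a square array of blocks, two given blocks fail to be joined by good blocks only if a set of bad blocks, connected through sides or corners, separates them or contains one of them. Such a set of size $j$ lies within $O(j)$ blocks of one of the two. The failure probability is therefore at most $\sum_{j\ge1}Cj^2(Cq)^j=o(1)$.

Cover all but an arbitrarily small part of $\Omega_k$ by finitely many open squares inside $\Omega_k$ whose union is connected. Since $r=o(L)$, the preceding bound and Markov's inequality show that one connected set of good blocks contains all but $o_p(n)$ stations of cluster $k$.

These $K$ sets lie in distinct components of the edges of weight zero. Each such component spans a subtree of every MST. While two of them share a piece, an eligible edge of weight one separates them, so Algorithm 1 deletes only edges of weight one. Each of its $K$ pieces has at least $\rho n$ stations and hence contains exactly one of these components. The error is $o_p(n)$.

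For the converse, the laws of the data under the two bisections have Kullback–Leibler divergence at most $n\Delta^2/2=O(1)$. An event whose probability tends to one under the first law thus has probability bounded away from zero under the second. The two partitions differ at $(1/2+o(1))n$ stations under either matching of the labels, so no output is within $n/8$ errors of both. No procedure can therefore have error $o_p(n)$ under both laws. ∎
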